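# Static Data Management with Minimum Congestion: Polylogarithmic Hardness and Sublogarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where to keep shared data objects in an undirected network whose links have limited bandwidth. All requests are known in advance. A read has to reach one copy of its object, and a write has to reach every copy. Krick, Räcke, and Westermann showed that the total fee for storage and transmission can be approximated within a constant factor. For the congestion, the strongest hardness bound known to us is $\Omega(\log\log n/\log\log\log n)$, inherited from unsplittable routing. Here $n$ is the number of nodes plus the number of objects.

We raise this bound exponentially. There is a constant $c>0$ such that the minimum congestion cannot be approximated within $(\log n)^c$ in polynomial time, unless NP has randomized quasi-polynomial time algorithms. This holds with unit bandwidths, unlimited memory, and write requests only, and even if requests may be split among many routes.

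We also give a randomized $O(\log n/\log\log n)$-approximation whose running time is polynomial in the size of the network and the number of requests. Under the above assumption, the best achievable ratio is therefore $(\log n)^{\Theta(1)}$. With another parameter setting, the algorithm exceeds any feasible congestion bound by a factor of $O(\log n)$ and pays a constant times the minimum fee attainable under that bound.

## 1 Introduction

A system that shares files, variables, or web pages over a network has to decide where their copies are kept. Additional copies shorten the way of the readers, but each of them has to be updated by every writer. Two measures for the resulting traffic have been studied. The *total cost* adds up the fees for links and memory modules. The *congestion* looks at the link that is most heavily loaded relative to its bandwidth, and so determines the rate at which the system can work.

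On trees, optimal static placements are known for both measures [14, 17]. On arbitrary networks, Krick, Räcke, and Westermann [14] approximate the total cost within a constant factor. Their model has no bandwidth limits, and their algorithm sends all updates of an object along a single tree. This leaves two questions.

- Does the congestion have a constant factor approximation, too?
- Can a placement have nearly minimum cost and, at the same time, nearly respect the bandwidths?

We answer the first question negatively, under standard complexity assumptions. The obstacle lies in the placement decisions themselves, because it persists when routing is fractional. We answer the second question positively, with a logarithmic violation of the bandwidths.

### 1.1 The model with costs and bandwidths

The network is an undirected graph $G=(V,E)$. An edge $e$ has a *bandwidth* $b(e)>0$ and a *transmission fee* $c_t(e)\ge0$. A node $v$ has a *storage fee* $c_s(v)\ge 0$. There is a set $X$ of objects, each with a nonempty list of read and write requests. A request $r$ is issued at its *home* $h(r)\in V$.

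We put $n:=|V|+|X|$. Requests are listed individually, so "polynomial time" means polynomial in the size of the network and the number of requests. Logarithms are binary, and $[i]:=\{1,\dots,i\}$.

A *solution* specifies a nonempty set of nodes holding copies of each object, and a route for each request.

- The route of a read is a path from its home to some copy.
- The route of a write, its *update set*, is a multi-set of edges connecting its home to all copies.

The *load* of an edge is the number of its occurrences in all routes. The *congestion* is the maximum of $\mathrm{load}(e)/b(e)$ over all edges. The *total cost* is $\sum_e c_t(e)\,\mathrm{load}(e)$ plus the storage fees of all copies.

In a *split solution*, a request may use a convex combination of routes, while the copies are still placed integrally. Every solution is also a split solution.

### 1.2 Previous and related work

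Maggs, Meyer auf der Heide, Vöcking, and Westermann [17] study static data management with the congestion objective. They solve it optimally on trees, approximate it within $O(d\log n)$ on $d$-dimensional meshes, and prove it NP-hard. Räcke [18] obtains polylogarithmic guarantees for routing and data management on arbitrary networks by a reduction to trees. He later constructs tree decompositions that lose only a factor of $O(\log n)$, which is best possible for such decompositions [19].

The cost based model is due to Krick, Räcke, and Westermann [14]. It is closely related to connected facility location; see, e.g., [10]. A central step of [14] shows that each copy may be assumed to serve at least as many requests as there are writes. Our algorithm rests on a fractional version of this step that holds edge by edge.

Routing given pairs on single paths with minimum congestion is a special case of our problem: represent a pair by an object with one write and one read. Randomized rounding approximates this special case within $O(\log n/\log\log n)$ [20], and there is a matching hardness result for directed graphs [9]. For undirected graphs, Andrews and Zhang [4] prove hardness $(\log\log n)^{1-\epsilon}$, and Andrews et al. [3] improve this to $\Omega(\log\log n/\log\log\log n)$. Both assume that NP has no zero-error quasi-polynomial time algorithms. These bounds say nothing about split solutions, for which the special case is a linear program.

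Congestion has also been studied with other side conditions. Andreev et al. [2] limit the number of sources for a single read-only commodity. Golovin et al. [12] place a given quorum system subject to node capacities. Al-Najjar, Ben-Ameur, and Leguay [1] prove almost logarithmic hardness when a whole polytope of demands has to be supported. Our hard instances have no such side conditions.

We use several ideas from earlier work. Providing one resource for every forbidden combination of choices is familiar from directed routing [16] and vector scheduling [8]. Making detours expensive by random copying and large girth is the method of [3, 4]. Scaling the capacities available to a commodity by its fractional value appears in the linear programs for all-or-nothing flow, see [7].

### 1.3 New results

Our main result is proved in Section 2. For some constant $c>0$, the minimum congestion has no polynomial time $(\log n)^c$-approximation unless NP has bounded-error randomized quasi-polynomial time algorithms. It has no constant factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The instances have unit bandwidths and only writes, and both statements also hold for split solutions. The networks have unbounded degree.

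In Section 3 we present a randomized polynomial time algorithm with an integer parameter $1\le\rho\le\sqrt{\log n}$. Given a feasible congestion bound, it exceeds the bound by a factor of $O(\log n/\log(\rho+1))$ and pays $O(\rho)$ times the minimum cost attainable under the bound. For $\rho=1$, this adds a bandwidth guarantee to the constant factor of [14]. For the largest $\rho$, it approximates the congestion within $O(\log n/\log\log n)$. To our knowledge, this is the first sublogarithmic ratio for arbitrary networks.

The two results determine the approximability up to the exponent of $\log n$. Our constant $c$ is small, and the exact exponent remains open.

## 2 The hardness result for arbitrary networks

**Theorem 1** *There is a randomized reduction that, given an integer $k\ge4$ and a 3SAT formula of size $s$, constructs in time $s^{O(\log k)}\cdot2^{k^{O(1)}}$ an instance with unit bandwidths and only write requests such that the following holds.*

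- *If the formula is satisfiable, there is a solution with congestion at most $1$.*
- *Otherwise, with probability at least $2/3$, every split solution has congestion at least $k/2000$.*

**Corollary 2** *For solutions as well as for split solutions, the minimum congestion has no randomized polynomial time approximation within a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For some constant $c>0$, it has none within $(\log n)^c$ unless NP has bounded-error randomized quasi-polynomial time algorithms.*

**Proof.** For the first statement, let $k$ be a large constant. For the second, let $k=\lceil\log s\rceil$. The reduction then takes quasi-polynomial time, and $\log n\le k^\gamma$ for a constant $\gamma$. With $c=1/(2\gamma)$ we have $(\log n)^c\le\sqrt k<k/2000$ for large $s$. ■

We first describe the idea. In the reductions for undirected routing, an overloaded edge is a rare accident. Detours must be so long that avoiding even these rare edges is expensive. Since the girth is at most logarithmic, this gives only doubly logarithmic gaps.

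In data management, the position of one copy steers many paths at once. We let these paths fill high-dimensional grids. Each grid contains a family of thin walls for every forbidden combination of choices, and *all* paths of the objects involved have to cross these walls. The main difficulty is that a path may leave a grid and return behind a wall. We prevent this by giving the grid nodes positions in a torus, where nearby choices move in almost orthogonal directions.

### 2.1 Junction systems

We use the following consequence of the PCP theorem and the parallel repetition theorem [5, 21]; see [11] for the regularity. In time $s^{O(\log k)}$, a formula can be transformed into

- a bipartite graph with sides $U$ and $U'$, each side being regular,
- an alphabet $\Sigma$ with $2\le|\Sigma|\le k^{O(1)}$, and
- a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge $uw$ with $u\in U$ and $w\in U'$.

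A labeling of the nodes with letters *satisfies* $uw$ if $\pi_{uw}$ maps the label of $u$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $1/k^2$ of them.

Throughout this section,
$$N:=k^2|\Sigma|\ge32\qquad\text{and}\qquad B:=10N^2 .$$

A *junction system* consists of a set $X$ of objects and of $J\ge1$ *junctions*. The pairs $(x,a)\in X\times\Sigma$ are called *options*. A junction has $N$ *slots*. Each slot has a color, and it is either empty or belongs to an option. The *incidence graph* is the bipartite multigraph of objects and junctions that has one edge for each nonempty slot. Two parallel edges count as a cycle.

A *selection* is a map $\alpha:X\to\Sigma$. It makes the slots of the options $(x,\alpha(x))$ *active*. Let $m_\alpha(Q)$ denote the largest number of active slots of one color in junction $Q$.

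**Lemma 3** *In time $s^{O(\log k)}\cdot2^{k^{O(1)}}$ we can sample a junction system with the following properties.*

1. *Every option has between $BN$ and $3BN$ slots. Every cycle of the incidence graph contains more than $2N^2$ junctions.*
2. *If the formula is satisfiable, there is a selection under which, in each junction, all active slots have the same color.*
3. *Otherwise, with probability at least $2/3$,*
$$J\le4B|\Sigma||X|\qquad\text{and}\qquad\sum_Q m_\alpha(Q)\le3kJ\ \text{ for every selection }\alpha. \tag{1}$$

**Proof.** Put $\Delta:=2B|\Sigma|N^2$ and $Z:=200\Delta^{2N^2}$. We start with the object set $X_0:=U\times[Z]$ and sample $J:=2B|\Sigma||X_0|$ junctions independently.

For a junction, choose $w\in U'$ uniformly, and choose neighbors $u_1,\dots,u_{k^2}$ of $w$ independently and uniformly. The slots are the pairs $(i,a)\in[k^2]\times\Sigma$. Slot $(i,a)$ has color $\pi_{u_iw}(a)$ and belongs to the option $((u_i,\zeta),a)$, where the index $\zeta\in[Z]$ is drawn independently and uniformly for each slot. By regularity, the object of a given slot is uniform in $X_0$.

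Next we delete every object that lies on a cycle with at most $2N^2$ junctions, or that has an option whose number of slots is outside $[BN,3BN]$. The slots of deleted objects become empty. This establishes property 1. For property 2, take a labeling that satisfies all edges, and select for each object $(u,\zeta)$ the label of $u$.

We now bound the probability that a fixed object $x$ is deleted. The number of slots of an option is a sum of independent variables in $[0,k^2]$ with mean $Jk^2/|X_0|=2BN$. Its variance is at most $2k^2BN$. By Chebyshev's inequality, some option of $x$ has a wrong number of slots with probability at most $|\Sigma|\cdot 2k^2/(BN)=2/B\le1/100$.

A cycle through $x$ with $t$ junctions is described by a sequence of distinct junctions, each with an entry slot and a different exit slot. There are at most $(JN^2)^t$ descriptions. Reveal the junctions in order. Each entry slot has the required object with probability $1/|X_0|$. Independently, the last exit slot has the index of $x$ with probability $1/Z$. Hence $x$ lies on a short cycle with probability at most $\sum_{t\le2N^2}\Delta^t/Z\le1/100$.

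By Markov's inequality, at least half of the objects survive with probability at least $24/25$. This gives the first part of (1).

For the second part, suppose the formula is unsatisfiable. Fix a selection $\alpha$ on $X_0$, and consider the system before the deletion. Let $\mu_u(a)$ be the fraction of the objects $(u,\zeta)$ that select $a$. Given $w$ and the $u_i$, the slots $(i,a)$ are active independently with probabilities $\mu_{u_i}(a)$.

The value $m_\alpha(Q)^2$ is at most the number of ordered pairs of active slots of equal color. The pairs of identical slots contribute $k^2$ in expectation, and the other pairs with the same $i$ contribute at most $k^2$. Each pair of indices $i\ne i'$ contributes
$$\mathbb E\Big[\sum_{a,a'}\mu_{u_i}(a)\,\mu_{u_{i'}}(a')\cdot\mathbf 1\big[\pi_{u_iw}(a)=\pi_{u_{i'}w}(a')\big]\Big].$$
This is the expected fraction of edges satisfied by the following labeling. Each $u$ draws its label from $\mu_u$. Each $w$ draws a random neighbor $u'$ and a fresh letter $a'$ from $\mu_{u'}$, and takes $\pi_{u'w}(a')$. The contribution is therefore at most $1/k^2$.

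It follows that $\mathbb E[m_\alpha(Q)^2]\le3k^2$, and so $\mathbb E[m_\alpha(Q)]\le2k$. Since $m_\alpha(Q)\in[0,N]$, Hoeffding's inequality gives
$$\Pr\Big[\sum_Qm_\alpha(Q)>3kJ\Big]\le e^{-2Jk^2/N^2}\le e^{-40|\Sigma||X_0|}.$$
We take a union bound over the at most $e^{|\Sigma||X_0|}$ selections. Deleting objects does not increase any $m_\alpha(Q)$, so property 3 follows. ■

### 2.2 Boxes

A junction will be represented by many copies of a graph that we call its box. The $N$ slots become the directions of a grid. Fix a prime $p$ with $N3^N\le p\le2N3^N$, and put
$$P:=2Np-1,\qquad \mathcal F:=\{0,\dots,P\}^{N-1}.$$

**Lemma 4** *For every coloring of the directions $1,\dots,N$, we can construct in time $2^{O(N^2)}$ a graph, the* box, *in which each node $v$ has coordinates $z(v)\in\{0,\dots,P\}^N$. For each direction $j$ and each $f\in\mathcal F$, the box contains a path, the* line $(j,f)$. *Its first node has $z_j=0$, its last node has $z_j=P$, and the other coordinates of both nodes are given by $f$. The following holds.*

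1. *Distinct lines whose directions have the same color are edge-disjoint.*
2. *Let $A$ be a set of directions that contains at most $m$ directions of each color. There are nonnegative edge lengths with sum at most $4m|\mathcal F|$ such that, for all nodes $v,v'$ and all $j\in A$,*
$$\mathrm{dist}(v,v')\ge\frac{|z_j(v)-z_j(v')|}{P}-\frac1N .$$

**Proof.** We start with the grid graph on $\{0,\dots,P\}^N$. Let $e_j$ denote the $j$th unit vector. A *wall* is a nonzero vector $\sigma\in\{-1,0,1\}^N$ whose first nonzero entry is $1$ and whose support has pairwise different colors. A grid point $z$ *lies on* $\sigma$ if $\langle\sigma,z\rangle\equiv0\pmod p$. The *forward edges* of $z$ with respect to $\sigma$ are the grid edges $\{z,z+\sigma_je_j\}$ with $\sigma_j\neq0$.

A point that lies on exactly one wall $\sigma$ is a *gate* of $\sigma$. We split each gate into a lower and an upper node, both with the coordinates of the gate, and join them by a *gate edge*. The forward edges are attached to the upper node. All other grid edges at the gate are attached to the lower node. The resulting graph is the box.

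A line consists of the edges of an axis-parallel grid line, together with the gate edges needed to connect them. Every grid edge belongs to one line. The edge of a gate of $\sigma$ is used by at most one line of each direction in the support of $\sigma$, and by no other line. These directions have different colors, which proves property 1.

For a wall $\sigma$, let $E_\sigma$ consist of the edges of its gates and of the forward edges, with respect to $\sigma$, of all other points on $\sigma$. Two different walls are linearly independent modulo $p$, and $p$ divides $P+1$. So a fraction $1/p$ of the grid points lies on $\sigma$, and a fraction of at most $3^N/p^2$ lies on $\sigma$ and on another wall. Therefore
$$|E_\sigma|\le(P+1)^N\Big(\frac1p+\frac{N3^N}{p^2}\Big)\le\frac{2(P+1)^N}{p}. \tag{2}$$

Define the *level* of a node $v$ as $\lceil\langle\sigma,z(v)\rangle/p\rceil$, increased by one if $v$ is the upper node of a gate of $\sigma$. Along a grid edge, the ceiling changes only if the edge is a forward edge of a point on $\sigma$. If that point is a gate, the increase for the upper node moves this change to the gate edge. Thus the level changes by one along the edges of $E_\sigma$ and is constant along all other edges.

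The level exceeds $\langle\sigma,z(v)\rangle/p$ by an amount in $[0,1]$. Hence every path from $v$ to $v'$ contains at least
$$|\langle\sigma,d\rangle|/p-1 \tag{3}$$
edges of $E_\sigma$, where $d:=z(v)-z(v')$.

Now suppose that $A$ is nonempty and has pairwise different colors. Let $\sigma$ be a uniformly random wall with support $A$, and give edge $e$ the length $\frac pP\Pr[e\in E_\sigma]$. By (2), the lengths sum to at most $2(P+1)^N/P\le4|\mathcal F|$.

The value $|\langle\sigma,d\rangle|$ does not change when $\sigma$ is negated. So we may compute its mean using independent uniform signs on $A$. For $j\in A$ this gives
$$\mathbb E\,|\langle\sigma,d\rangle|\ge\big|\mathbb E[\sigma_j\langle\sigma,d\rangle]\big|=|d_j| .$$
By (3), we obtain $\mathrm{dist}(v,v')\ge|d_j|/P-p/P\ge|d_j|/P-1/N$.

A general set $A$ is a union of at most $m$ sets with pairwise different colors. We add their length functions. ■

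### 2.3 The network

We take a junction system from Lemma 3 and construct the instance in three steps.

**The skeleton.** Divide the slots of each option into $B$ sequences, each containing between $N$ and $3N$ slots. The nodes of the *skeleton* $H$ are the junctions, $B$ *writers* for each object, and one *hub* for each option.

Suppose the $\beta$th sequence of option $(x,a)$ has its slots in the junctions $Q_1,\dots,Q_t$. We add to $H$ a path from the $\beta$th writer of $x$ through $Q_1,\dots,Q_t$ to the hub of $(x,a)$. This path is a *branch*, and its edges are numbered $0,\dots,t$. Edges $0$ and $t$ are *outer* edges, and the others are *inner* edges.

Let $H_x$ denote the union of all branches of $x$. No junction contains two slots of $x$. So $H_x$ is a subdivision of the complete bipartite graph between the writers and the hubs of $x$. Every node of $H$ that is not a hub has degree at most $2N$.

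**The torus.** Two different options are *near* if they have slots in junctions that are equal or joined by a path of at most $N$ inner edges. An option is near to at most
$$3BN\cdot(2N)^{N+1}\cdot N<e^{N^2}/2$$
others. Put $M:=2N^6$. We assign to each option $o$ a vector $\chi_o\in\{-1,1\}^M$ such that
$$|\langle\chi_o,\chi_{o'}\rangle|\le M/N^2\qquad\text{whenever $o$ and $o'$ are near.} \tag{4}$$
By Hoeffding's inequality, a random vector violates (4) against a fixed vector with probability at most $2e^{-N^2}$. So the vectors can be found one after the other by exhaustive search.

Put $q:=2PM$, which is divisible by $4$. The *phase* of $y\in\mathbb Z_q^M$ with respect to $o$ is
$$\theta_o(y):=\langle\chi_o,y\rangle/q\ \in\ \mathbb R/\mathbb Z .$$
Adding $P\chi_o$ to $y$ increases this phase by $1/2$. The set $Y_o$ of points with phase in $[0,1/4)$ has exactly $q^M/4$ elements.

**The graph $G$.** The graph contains the writers and the hubs. For every junction $Q$ and every $y\in\mathbb Z_q^M$, it also contains a copy of the box for the slot colors of $Q$. A node $v$ of this copy has the *position*
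$$y+\sum_j z_j(v)\,\chi_{o(Q,j)}\ \in\ \mathbb Z_q^M ,$$
where $j$ ranges over the nonempty slots of $Q$, and $o(Q,j)$ is the option of slot $j$. The phase of a box node is the phase of its position.

Consider a branch of option $o$ that uses slot $j_i$ of junction $Q_i$, for $i=1,\dots,t$. For each $y\in Y_o$ and each $f\in\mathcal F$, we create a path in $G$, called a *strand*. For each $i$, there is exactly one copy of the box of $Q_i$ in which the line $(j_i,f)$ starts at position $y+(i-1)P\chi_o$. That line ends at position $y+iP\chi_o$. The strand runs from the writer of the branch through these $t$ lines to the hub. We add $t+1$ new edges, called *links*, to connect its parts.

Each branch has
$$\omega:=q^M|\mathcal F|/4$$
strands, and they use distinct lines. Each edge of $H$ is represented by $\omega$ links, which we call inner or outer accordingly. By construction, the following holds.

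- **(L1)** The two ends of an inner link have the same position.
- **(L2)** If a link represents edge $i$ of a branch of $o$, then each of its ends that lies in a box has phase $\theta_o$ in $i/2+[0,1/4)$.

All bandwidths are $1$. Each writer issues $\omega$ writes to its object, and there are no other requests. Since $q^M(P+1)^N=2^{N^{O(1)}}$, the construction meets the time bound of Theorem 1.

If a connected network is desired, the components of $G$ can be joined by bridges. This does not change the optimum. All writers of an object lie in one component, and a copy outside it can be moved to the node through which the paths to that copy leave the component.

### 2.4 The gap

**Lemma 5** *If the formula is satisfiable, there is a solution with congestion at most $1$.*

**Proof.** Take the selection $\alpha$ from property 2 of Lemma 3. Place a single copy of $x$ on the hub of $(x,\alpha(x))$. Each writer sends its $\omega$ writes along the $\omega$ strands of its branch to this hub. Every link belongs to only one strand. The lines used in a copy of a box are distinct and have directions of one color, so they are edge-disjoint by Lemma 4. ■

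**Lemma 6** *If (1) holds, every split solution has congestion at least $k/2000$.*

**Proof.** Consider a split solution with congestion $C$. We may assume $C<k$. For each object $x$, fix one node $v_x$ holding a copy. Every update set contains a path from its writer to $v_x$. So we obtain a path flow of value $\omega$ from each writer of $x$ to $v_x$, and all these flows together load no edge by more than $C$.

The links on a path in $G$ describe a walk in $H$. Erasing the loops of this walk gives a simple path, which we call the *trace*. A path in $G$ is *short* if it has fewer than $N^2$ links.

**Claim 7** *A walk in $H$ that joins two different nodes of $H_x$ and uses no edge of $H_x$ has at least $2N^2$ edges.*

**Proof.** The walk visits no writer or hub of $x$, since all edges at these nodes belong to $H_x$. So its ends are junctions with slots of $x$. Any two consecutive junctions on the walk have slots of a common object other than $x$. Hence the incidence graph contains a path between the two ends that avoids $x$ and uses only junctions of the walk. Together with $x$, this path forms a cycle. By Lemma 3, the walk visits more than $2N^2$ junctions. ■

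**Claim 8** *If $v_x$ is not a hub of $x$, at most half of the flow of $x$ uses short paths.*

**Proof.** The links at a node of $H$ other than a hub carry at most $2N\omega C<B\omega/2$ units in total. If $v_x$ were a writer or a box node, at least $(B-1)\omega$ units would use the links at the corresponding node of $H$. So $v_x$ is a hub of another object.

The trace of a short flow path has a last node in $H_x$, and this node is a junction. Suppose two short flow paths gave different junctions. Their remaining traces would form a walk between these junctions with fewer than $2N^2$ edges and no edge of $H_x$, contradicting Claim 7. So all short flow paths use links at one junction, and they carry less than $B\omega/2$ units. ■

Define $\alpha(x):=a$ if $v_x$ is the hub of $(x,a)$, and choose $\alpha(x)$ arbitrarily for the other objects. We assign lengths to the edges of $G$. Outer links get length $1$, and inner links get length $1/N$. In each copy of a box, we use the lengths of Lemma 4 for the set of active slots.

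**Claim 9** *If $v_x$ is a hub of $x$, every short path from a writer of $x$ to $v_x$ has length at least $N/5$.*

**Proof.** Let $o:=(x,\alpha(x))$. The trace lies in $H_x$, because a maximal subpath without edges of $H_x$ would contradict Claim 7. It therefore ends with a complete branch of $o$. So the path contains, in this order, links representing the edges $0,\dots,t$ of this branch, where $t\ge N$.

On the $i$th of these links, choose an end $v_i$ that lies in a box. By (L2), the phases $\theta_o$ of $v_{i-1}$ and $v_i$ have distance at least $1/4$ in $\mathbb R/\mathbb Z$. It suffices to show that the part of the path between these two nodes has length at least $1/5$.

Assume that its length is $\ell<1/5$. Then it contains no outer link, and it contains $g<N$ inner links. These links divide it into $g+1$ pieces, each inside one copy of a box. The first piece belongs to a junction with a slot of $o$. Hence every other option with a slot in one of the visited junctions is near $o$.

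Consider a piece in a box of junction $Q$. Let $\ell'$ be its length and $d$ the difference of the coordinates of its ends. Along the piece, the phase changes by
$$\sum_j d_j\,\langle\chi_o,\chi_{o(Q,j)}\rangle/q .$$
By (4), a slot of another option contributes at most $P\cdot(M/N^2)/q=1/(2N^2)$ in absolute value. All these slots together contribute at most $1/(2N)$.

Option $o$ has at most one slot $j$ in $Q$, and such a slot is active. By Lemma 4, it contributes $|d_j|/(2P)\le(\ell'+1/N)/2$ in absolute value. Altogether, the phase changes by at most $\ell'+1/N$ along the piece.

By (L1), the inner links do not change the phase. Their total length is $g/N$. Summing over the pieces, the phase changes by at most
$$(\ell-g/N)+(g+1)/N=\ell+1/N<1/5+1/32<1/4 ,$$
which is a contradiction. ■

A path that is not short has length at least $N$. By Claims 8 and 9, every object sends at least $B\omega/2$ units along paths of length at least $N/5$. Let $K:=B|\Sigma||X|\omega$ be the number of strands. Then
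$$\sum_e\mathrm{load}(e)\cdot\mathrm{length}(e)\ \ge\ |X|\cdot\frac{B\omega}2\cdot\frac N5\ =\ \frac{k^2K}{10}.$$

On the other hand, the links of a strand have total length at most $2+3N/N=5$. By Lemma 4 and (1), the edges inside boxes have total length at most
$$q^M\sum_Q4\,m_\alpha(Q)\,|\mathcal F|=16\,\omega\sum_Qm_\alpha(Q)\le48kJ\omega\le192\,kK .$$
So all lengths sum to at most $200\,kK$. Every load is at most $C$, and therefore $200\,kK\cdot C\ge k^2K/10$. This gives $C\ge k/2000$. ■

Theorem 1 follows from Lemmas 3, 5, and 6.

## 3 The approximation algorithm for arbitrary networks

In this section, bandwidths, fees, and requests are arbitrary. We are given a number $C$ such that a solution with congestion at most $C$ exists. Let $\mathrm{OPT}_C$ be the minimum total cost of such a solution.

Loads are integers, so the bound allows edge $e$ a load of $\kappa(e):=\lfloor C\,b(e)\rfloor$. We remove the edges with $\kappa(e)=0$. Operations on vectors in $\mathbb R^E$ are meant edge by edge. For such a vector $F$ and a node set $U$, let $F(\delta U)$ be the sum of $F$ over the edges leaving $U$. We say that $F$ *carries* a flow if the flow loads each edge $e$ by at most $F(e)$.

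### 3.1 Fractional restricted placements

Fix an object. Let $\mathcal R$ be the set of all its requests, and let $W$ be the number of its writes. As in [14], a write will first travel to some copy, like a read, and then be distributed along a tree. Unlike there, each write gets its own tree.

The object has the following variables. The value $y_v$ is the fraction of a copy on node $v$, and $p_{rv}$ is the fraction of request $r$ sent to $v$. The nonnegative vectors $F_v\in\mathbb R^E$ reserve capacity for reaching $v$, and the nonnegative vector $D\in\mathbb R^E$ reserves capacity between the copies. Put $F:=\sum_vF_v$. We impose the following constraints.

- **(P1)** $\sum_vp_{rv}=1$ and $0\le p_{rv}\le y_v\le1$.
- **(P2)** $\sum_rp_{rv}\ge Wy_v$ for every $v$.
- **(P3)** $F_v$ carries a flow that sends $p_{rv}$ units from $h(r)$ to $v$ for all $r$ simultaneously, and $F_v\le3y_v\kappa$.
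- **(P4)** For each pair $r,r'$, the vector $D$ carries a flow with net supply $W(p_{rv}-p_{r'v})$ at every node $v$.
- **(P5)** The sum of the vectors $F+D$ over all objects is at most $4\kappa$.

We minimize the sum of $c_s\cdot y+c_t\cdot(F+D)$ over all objects. This is a linear program of polynomial size.

**Lemma 10** *The linear program has a solution of value at most $4\,\mathrm{OPT}_C$.*

**Proof.** Take a solution with congestion at most $C$ and cost $\mathrm{OPT}_C$. We may assume that its update sets are trees. Fix an object, and let $L\le\kappa$ be its load vector. Inside the route of each request $r$, choose a path from $h(r)$ to a copy $s(r)$. These *access paths* have total load at most $L$.

If $W=0$, let $y$ indicate the copies, let $p_{r,s(r)}=1$, let $F_v$ be the load of the access paths to $v$, and let $D=0$.

Now let $W\ge1$. Let $m_v$ be the number of requests with $s(r)=v$, and put $y_v:=\min\{1,m_v/W\}$. Doubling the update set of a write gives a closed walk through all copies, which we call a *tour*. The $W$ tours together have load at most $2L$.

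On each tour, put every request $r$ at one visit of $s(r)$. This orders $\mathcal R$ cyclically and divides the tour into segments, possibly empty, between consecutive requests. The *window* of $r$ consists of $r$ and the next $W-1$ requests. These are distinct, since $|\mathcal R|\ge W$.

For every tour, every request $r$, and every $r'$ in the window of $r$, send $1/W^2$ units along the access path of $r$ and then along the tour to $s(r')$. Let $p_{rv}$ be the total amount that $r$ sends to $v$, and let $F_v$ be the load of all flow destined for $v$.

For one tour, a request sends $1/W$ units in total, and at most $\min\{W,m_v\}/W^2=y_v/W$ units to $v$. This gives (P1). Every request lies in $W$ windows of each tour. So $\sum_rp_{rv}=m_v\ge Wy_v$, which is (P2).

The access paths contribute at most $y_vL$ to $F_v$ and at most $L$ to $F$. A segment of a tour is used by fewer than $W$ requests. It therefore carries at most $y_v$ units destined for $v$, and at most one unit in total. Hence $F_v\le3y_vL$ and $F\le3L$, and (P3) holds.

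Put $D:=L$. Any two copies $v,v'$ are joined by a path in each update set, so $L$ carries a flow of value $W$ from $v$ to $v'$. Averaging these flows with the weights $p_{rv}p_{r'v'}$ gives (P4).

In both cases $F+D\le4L$, and $y$ vanishes outside the copies. This proves (P5) and the bound on the value. ■

### 3.2 The rounding algorithm

Let $\rho$ be an integer with $1\le\rho\le\sqrt{\log n}$. We solve the linear program and round each object independently. Only nodes with $y_v>0$ are candidates for copies. For these nodes, put
$$a_{rv}:=p_{rv}/y_v\in[0,1],\qquad \ell_v:=\sum_ra_{rv}\ge W,\qquad g_v:=F_v/y_v\le3\kappa .$$
By (P3), the vector $g_v$ carries $a_{rv}$ units from $h(r)$ to $v$ for all $r$ simultaneously. The algorithm has three phases.

**Phase 1: copies.** Initially all requests are *open* and have credit $0$. We perform $T=\Theta(\log n)$ rounds, each consisting of the following steps.

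1. A candidate $v$ is *alive* in this round if $\sum_{r\text{ open}}a_{rv}>\ell_v/4$. Otherwise it is *dead*.
2. Every open request with $\sum_{v\text{ alive}}p_{rv}<1/2$ becomes *retired*.
3. Every alive candidate $v$ *fires* independently with probability $y_v$. If it fires, it holds a copy from now on, and the credit of each open request $r$ grows by $a_{rv}$.
4. Every open request with credit at least $\rho$ becomes *covered*.

If a candidate is alive in round $T$, the object *fails*, and nothing is routed for it. Otherwise, every request ends up retired or covered. Let $S$ be the set of nodes holding copies, and let $\nu_v$ be the number of times that $v$ fired.

**Phase 2: access paths.** Compute a flow $\varphi$ that sends one unit from the home of each request to $S$ and is carried by
$$A:=5F+\frac2\rho\sum_v\nu_vg_v .$$
By the integrality of flow polytopes, $\varphi$ can be written in polynomial time as a convex combination of integral flows of the same kind, each with load $\lfloor\varphi(e)\rfloor$ or $\lceil\varphi(e)\rceil$ on every edge $e$. Sample one of them. It gives each request a path to a copy.

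**Phase 3: update trees.** If $W\ge1$, put $g:=\max_{v\in S}g_v$ and
$$I:=\min\{W,\ 4(g+F+D)\}\le28\kappa .$$
Sample $W$ trees, each connecting $S$, whose total load is always at most $2\lceil I\rceil$ and is at most $4I$ in expectation. The update set of a write consists of its access path and its own tree.

**Theorem 11** *Suppose a solution with congestion at most $C$ exists, and let $\rho$ be an integer with $1\le\rho\le\sqrt{\log n}$. The algorithm runs in time polynomial in the size of the network and the number of requests. With probability at least $2/3$, it returns a solution with total cost $O(\rho)\cdot\mathrm{OPT}_C$ and congestion $O(\log n/\log(\rho+1))\cdot C$.*

**Proof.** We first analyze Phase 1. Then we show that Phases 2 and 3 can be carried out for every object that does not fail.

**Lemma 12** *We have $\mathbb E[\nu_v]=O(\rho)\,y_v$. For a suitable $T=\Theta(\log n)$, the probability that some object fails is at most $1/10$.*

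**Proof.** Fix a request $r$. Let $\Psi_t$ be $e^{-\text{credit of }r}$ if $r$ is open after $t$ rounds, and $0$ otherwise. Condition on the history up to step 3 of a round, and suppose that $r$ is still open. Since $1-e^{-a}\ge a/2$ for $a\in[0,1]$, the firings multiply $e^{-\text{credit}}$ in expectation by
$$\prod_{v\text{ alive}}\big(1-y_v(1-e^{-a_{rv}})\big)\le\exp\Big(-\frac12\sum_{v\text{ alive}}p_{rv}\Big)\le e^{-1/4}.$$
Thus $\mathbb E[\Psi_t]\le e^{-t/4}$. A request that is open after a round has credit less than $\rho$. So $r$ is open after $t$ rounds with probability at most $e^{\rho-t/4}$.

By Markov's inequality, a candidate is alive in round $t+1$ with probability at most $4e^{\rho-t/4}$. It is therefore alive for $O(\rho)$ rounds in expectation, which gives the first statement. The second follows from a union bound over the at most $n^2$ pairs of an object and a node. ■

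**Lemma 13** *The set $S$ is nonempty, and the flow required in Phase 2 exists.*

**Proof.** Let $U$ be a node set without a copy, and let $d$ be the number of requests with home in $U$. We show that $d\le A(\delta U)$. This excludes $U=V$, so $S$ is nonempty. The flow then exists by the max-flow min-cut theorem.

Write $d=d_c+d_r$, where $d_c$ counts the covered and $d_r$ the retired requests. A covered request has collected credit at least $\rho$, all of it from nodes outside $U$. Hence
$$\rho\,d_c\le\sum_v\nu_v\,g_v(\delta U).$$

Now consider the pairs $(r,v)$ such that $r$ is a retired request with home in $U$, and $v$ was dead in the round in which $r$ retired. By step 2, the values $p_{rv}$ of these pairs sum to at least $d_r/2$.

The pairs with $v\notin U$ contribute at most $F(\delta U)$. For $v\in U$, all requests paired with $v$ were open when $v$ was first found dead. So they contribute at most $y_v\ell_v/4=\frac14\sum_rp_{rv}$. Moreover, $\sum_{v\in U}\sum_rp_{rv}\le d+F(\delta U)$. Together, these bounds give
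$$\frac{d_r}2\le F(\delta U)+\frac{d+F(\delta U)}4 .$$
Substituting $d_r=d-d_c$ yields $d\le2d_c+5F(\delta U)\le A(\delta U)$. ■

**Lemma 14** *The trees required in Phase 3 can be sampled in polynomial time.*

**Proof.** We first show that $I(\delta U)\ge W$ whenever $U$ contains a copy $v$ and misses a copy $v'$. Truncating the entries at $W$ does not affect this property. So assume for contradiction that $(g+F+D)(\delta U)<W/4$.

The vector $g_v\le g$ carries $\ell_v\ge W$ units to $v$, at most one from each request. Less than $W/4$ units come from outside $U$. So more than $3W/4$ requests have their home in $U$.

Since $F(\delta U)<W/4$, one of these requests $r$ satisfies $\sum_{u\in U}p_{ru}>2/3$. The same argument for $v'$ and $V\setminus U$ gives a request $r'$ with $\sum_{u\in U}p_{r'u}<1/3$. Then (P4) implies $D(\delta U)>W/3$, a contradiction.

We now use two known results.

- Let $\xi$ assign values in $[0,1]$ to the edges of a multigraph so that every cut separating $S$ has value at least $W$. For any nonnegative edge costs, Jain's algorithm [13] finds a subgraph in which $S$ is $W$-edge-connected and whose cost is at most twice that of $\xi$. By the theorem of Carr and Vempala [6], we can therefore compute in polynomial time a distribution over such subgraphs that contains each edge $e$ with probability at most $2\xi(e)$.
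- If all degrees of a multigraph are even and $S$ is $2W$-edge-connected in it, then it contains $W$ edge-disjoint trees connecting $S$; see [15]. They are found in polynomial time by splitting off the nodes outside $S$ and packing spanning trees.

Replace each edge $e$ with $I(e)>0$ by $\lceil I(e)\rceil$ parallel edges of value $I(e)/\lceil I(e)\rceil$, and omit the other edges. Sample a subgraph by the first result, double its edges, and apply the second result. The trees have total load at most $2\lceil I\rceil$, and at most $4I$ in expectation. ■

*The total cost.* By Lemma 12, the expected storage fee of an object is $O(\rho)\,c_s\cdot y$. Also,
$$\mathbb E\Big[\sum_v\nu_vg_v\Big]=O(\rho)\,F\qquad\text{and}\qquad g\le\sum_v\nu_vg_v .$$
So the access paths have expected load $O(F)$, and the trees have expected load $O(\rho)(F+D)$. By Lemma 10 and Markov's inequality, the total cost is $O(\rho)\,\mathrm{OPT}_C$ with probability at least $9/10$.

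*The congestion.* A sum of independent variables in $[0,1]$ with mean at most $\mu$ exceeds $t\geq\mu$ with probability at most $(e\mu/t)^t$. This Chernoff bound has the following consequence for every $\eta\ge1$.

> $(*)$ A sum of independent nonnegative variables of size $O(1)$ with mean $O(\log n/\eta)$ is $O(\log n/\log(\eta+1))$ with probability at least $1-n^{-10}$.

Fix an edge $e$, and measure all loads in units of $\kappa(e)\ge1$.

We begin with the trees. Those of one object contribute at most $56$, and different objects are independent. By (P5), the total mean is $O(\rho)$, which is $O(\log n/\rho)$ because $\rho^2\le\log n$. So $(*)$ with $\eta=\rho$ bounds the load of all trees by $O(\log n/\log(\rho+1))$.

For the access paths, imagine that every candidate tosses its coin in every round, even when it is dead. The sum of $\sum_v\nu_vg_v(e)$ over all objects is then dominated by a sum of independent variables of size at most $3$ with mean at most $4T$. By $(*)$ with $\eta=1$, it is $O(\log n)$. In this event, the values $A(e)$ of all objects sum to $O(\log n/\rho)$.

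Condition on such an outcome of Phase 1. In Phase 2, the number of paths of an object on $e$ is a fixed integer plus an independent zero-one variable, and its mean is at most $A(e)$. We view the fixed integer as a sum of constant ones. By $(*)$ with $\eta=\rho$, the access paths have load $O(\log n/\log(\rho+1))$.

There are at most $n^2$ edges, and $\kappa(e)\le C\,b(e)$. The probability that an object fails or that one of the bounds is violated is at most $1/10+1/10+3n^{-8}<1/3$. This proves the theorem. ■

**Corollary 15** *The minimum congestion has a randomized $O(\log n/\log\log n)$-approximation that runs in time polynomial in the size of the network and the number of requests.*

**Proof.** Some optimal solution uses only paths and trees as routes. Its congestion is $i/b(e)$ for an edge $e$ and an integer $i$ that is at most the number of requests. Try all these values of $C$ with $\rho=\lfloor\sqrt{\log n}\rfloor$, skip those for which the linear program is infeasible, and return the solution of smallest congestion. ■
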